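\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\textit{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\wrap}[1]{\lfloor #1\rfloor}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\KK}{\mathcal{K}}

\title{The Limits of Tosca: Minimizing Forwarding for Commitment Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tosca makes commitments alignable by adding \emph{forwarding schemas} to an information protocol, and some of these schemas may be redundant. We determine when an algorithm can eliminate the redundancy, for commitments that allow nesting and exceptions but have no time windows. If the protocol's keys are \emph{hierarchical}, a minimum set of forwarding schemas is computable. For every other intersection-closed pattern of keys, it is undecidable whether \emph{none} or \emph{all} of Tosca's schemas are needed, even given that one of the two holds. The lower bound needs only two key parameters in protocols with the $\nil$ adornment, and three in protocols without it.
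\end{abstract}

\section{Introduction}

The debtor and creditor of a commitment see different messages and so may reach different conclusions about it. They are \emph{aligned} when the creditor expects nothing that the debtor does not recognize \cite{CS15b}. Tosca, due to King, G\"unay, Chopra, and Singh \cite{Tosca}, takes a BSPL protocol \cite{S11} and Cupid commitments \cite{CS15a}. It adds schemas that forward messages to roles that would otherwise miss them. Its main theorem says that every enactment of the resulting protocol can be extended to an aligned one.

Each forwarding schema must be implemented, and each discloses a message to a role that was not party to it. Tosca selects these schemas from the syntax of the commitments, without asking which enactments are possible. One would expect a semantic analysis to do better. How much better can it do?

We show that the answer depends on how the protocol's \emph{keys} are arranged. Throughout, commitments have no time windows. When keys are nested, as with orders and their items, a minimum set of forwarding schemas is computable (Theorem~\ref{th:upper}). Once two independent keys can be combined, as with bidders and lots, no algorithm can be relied on to save even one schema. For every $n$, any correct synthesizer retains all $n$ of Tosca's schemas on some inputs that need none (Theorem~\ref{th:lower} and Corollary~\ref{cor}). These inputs have a safe and live protocol, three roles, and one commitment, which uses nesting and exceptions. Their protocols use BSPL's $\nil$ adornment, which Tosca's presentation leaves out. Theorem~\ref{th:three} obtains the same gap without $\nil$, using three key parameters.

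Tosca's theorem allows misalignment to be repaired by any message, including a new business action. One might prefer to allow only forwards. We prove each result under both readings.

\section{Background}

\subsection{BSPL}

A BSPL protocol lists message schemas with adorned parameters. To send a message, a role must know its $\inn$ parameters and must not know its $\out$ or $\nil$ parameters. Sending binds the $\out$ parameters and leaves the $\nil$ ones unbound \cite{S11,Kiko}. Key parameters identify the transaction to which a binding belongs. A protocol is \emph{safe} if no parameter can receive two bindings for the same key values. It is \emph{live} if every enactment can go on to bind all parameters \cite{S12}.

\subsection{Cupid and Tosca}

A Cupid commitment $c(x,y,\m{Cre},\m{Det},\m{Dis})$ has a debtor $x$, a creditor $y$, and create, detach, and discharge conditions. Conditions combine messages and lifecycle events of other commitments by conjunction ($\sqcap$), disjunction ($\sqcup$), and exception ($\ominus$).

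Tosca decomposes a commitment into instructions to align single messages, either toward the debtor or toward the creditor. In particular, every message that is a conjunct of \m{Det} is aligned toward the debtor. An instruction to align $m$ toward $b$ yields a forwarding schema exactly when $b$ neither sends nor receives $m$ \cite[Rule R1]{Tosca}.

\section{Technical Motivation}

\subsection{Redundant Forwarding}

Consider a merchant $M$, a customer $C$, and an escrow $E$, with the single key \m{oID}.
\[
\begin{array}{l}
M\mapsto C:\ \m{quote}[\out\ \m{oID},\ \out\ \m{price}]\\
C\mapsto M:\ \m{accept}[\inn\ \m{oID},\ \out\ \m{aID}]\\
C\mapsto E:\ \m{deposit}[\inn\ \m{oID},\ \inn\ \m{aID},\ \out\ \m{dID}]\\
M\mapsto C:\ \m{ship}[\inn\ \m{oID},\ \out\ \m{sID}]
\end{array}
\]
For $c(M,C,\m{quote},\m{accept}\sqcup\m{deposit},\m{ship})$, Tosca forwards \m{deposit} to the merchant. This is unnecessary, because every deposit is preceded by an acceptance, which already detaches the commitment.

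\subsection{Two Kinds of Repair}

Now delete $\inn\ \m{aID}$ from \m{deposit}. A customer who deposits without accepting causes misalignment. An aligned extension still exists without forwarding, since the customer can accept later. If repair must avoid new business actions, however, the forward is needed. We call these two guarantees \emph{weak} and \emph{strong} support.

\subsection{Many-to-Many Keys}

Suppose some messages concern a bidder, some a lot, and some both. A message about the pair may have an $\inn$ parameter of the bidder and a $\nil$ parameter of the lot. Its existence proves that the first parameter was bound before the second. Such proofs cannot form a cycle, so the protocol excludes certain global configurations of messages. We use this effect to force grids. With nested keys, messages concern nodes of a tree, and their ordering can be checked branch by branch.

\section{Synthesizing Minimum Protocols}

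\subsection{Protocols}

A schema $m$ has a sender, a receiver, and disjoint sets of $\inn$, $\out$, and $\nil$ parameters. It \emph{carries} the first two sets. Its \emph{key} $K(m)$ is the nonempty set of key parameters it mentions, none of which is $\nil$. The \emph{determinant} $\delta(p)$ of a parameter $p$ is the intersection of the keys of the schemas that mention $p$.

A \emph{$K$-tuple} assigns values from an infinite set to the key parameters in $K$. Tuples are \emph{compatible} if they agree on their common domain. A message is written $m(a)$, where $a$ is a $K(m)$-tuple. We suppress non-key values, which in a safe enactment are determined by key values.

\begin{definition}
A role \emph{knows $p$ at $a$} once it has sent or received a message $m'(a')$ that carries $p$ and has $a'|_{\delta(p)}=a|_{\delta(p)}$. An \emph{enactment} is a finite sequence of distinct \emph{events}, each an emission or a reception. Every reception follows the matching emission. Just before emitting $m(a)$, the sender knows at $a$ every $\inn$ parameter of $m$ and no $\out$ or $\nil$ parameter of $m$.
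\end{definition}

Projecting an enactment onto the roles gives a history vector in the sense of \cite{Tosca}.

\begin{definition}
Let $m$ be a schema of an input protocol $P$, and let $b$ be a role that neither sends nor receives $m$. The \emph{forwarding schema} $\m{fwd}(m,b)$ goes from $m$'s sender to $b$. Its $\inn$ parameters are those that $m$ carries, and it has one fresh non-key $\out$ parameter. Adding a set $F$ of such schemas to $P$ gives $P+F$. A role's \emph{model} is the set of messages of $P$ that it has sent or received, directly or as forwards.
\end{definition}

\subsection{Commitments}

We omit time windows and identify instances by their key values. Tosca's assumption about message timing therefore plays no part. In a given model,
\begin{align*}
\sem{m}&=\{a: m(a)\text{ is in the model}\},\\
\sem{X\sqcap Y}&=\{a\cup b: a\in\sem X\text{ and }b\in\sem Y\text{ are compatible}\},\\
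\sem{X\sqcup Y}&=\sem X\cup\sem Y,\\
\sem{X\ominus Y}&=\{a\in\sem X:\text{no }b\in\sem Y\text{ is compatible with }a\}.
\end{align*}
As in Tosca's Rules R8--R12, the lifecycle events of a commitment are
\begin{gather*}
\m{created}=\m{Cre},\qquad \m{detached}=\m{Cre}\sqcap\m{Det},\qquad \m{violated}=(\m{Cre}\sqcap\m{Det})\ominus\m{Dis},\\
\m{discharged}=(\m{Cre}\sqcap\m{Dis})\sqcup(\m{Det}\sqcap\m{Dis}),\qquad \m{expired}=\m{Cre}\ominus\m{Det}.
\end{gather*}

\begin{definition}[{\cite{Tosca}}]
An enactment is \emph{aligned} for a commitment if every created, detached, or violated instance in the creditor's model is such an instance in the debtor's, and every discharged or expired instance in the debtor's model is such an instance in the creditor's.
\end{definition}

\begin{definition}
An \emph{input} is a protocol $P$ with a finite set of commitments. A set $F$ of forwarding schemas \emph{weakly supports} the input if every enactment of $P+F$ has an extension, possibly itself, that is aligned for all the commitments. It \emph{strongly supports} the input if the extension can always be chosen without new emissions of $P$'s schemas.
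\end{definition}

Weak support is the guarantee of \cite[Theorem 2]{Tosca}. Strong support implies it.

\subsection{Key Patterns}

\begin{definition}
A \emph{key pattern} is a finite family $\KK$ of finite nonempty sets of key parameters that is closed under nonempty intersection. It is \emph{hierarchical} if no member contains two members that are incomparable under inclusion. An input is \emph{over} $\KK$ if the key of every schema belongs to $\KK$.
\end{definition}

Thus $\{\{\m{order}\},\{\m{order},\m{item}\}\}$ is hierarchical, whereas $\{\{\m{bidder}\},\{\m{lot}\},\{\m{bidder},\m{lot}\}\}$ is not.

\section{Properties}

We rely on two published results. First, the weak monadic second-order theory of the infinite binary tree, in which set quantifiers range over finite sets, is decidable \cite{TW68,D70}. Second, let a \emph{tile set} be a finite set $\Theta$ with horizontal and vertical matching relations, and call it \emph{periodic} if it tiles a torus $\mathbb Z_N^2$ for some $N\geq1$. Periodicity is undecidable \cite{GK72}. By repeating a tiling, we may take $N$ to be a multiple of six.

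\subsection{Hierarchical Keys}

\begin{theorem}\label{th:upper}
For inputs without time windows over hierarchical key patterns, weak and strong support are decidable. Hence, for either notion, one can compute a minimum supporting set or report that none exists.
\end{theorem}

\begin{proof}
There are finitely many sets $F$, so it suffices to decide support for one. Adding $F$ changes neither the pattern $\KK$ nor the determinants of $P$'s parameters.

\emph{Trees.} Adjoin $\emptyset$ to $\KK$, so that all determinants are members. The members contained in any one member form a chain. Hence every nonempty $K\in\KK$ has a greatest proper subset $K^-\in\KK$. Make the restriction to $K^-$ the parent of each $K$-tuple. The tuples then form a tree of some finite height $h$. Counting a node among its own ancestors, we have:
\begin{quote}
$(*)$ A $K$-tuple and a $K'$-tuple are compatible iff their ancestors with domain $K\cap K'$ coincide.
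\end{quote}

The \emph{items} at a $K$-tuple $a$ are the events $\m{send}(m)$ and $\m{recv}(m)$ with $K(m)=K$, and the markers $\m{learn}(\rho,p)$ for roles $\rho$ and parameters $p$ with $\delta(p)=K$. Give the events of an enactment $\eta$ strictly increasing real times. Give $\m{learn}(\rho,p)$ the time of the event through which $\rho$ first knows $p$ at $a$. Items that never happen are absent.

The \emph{label} of $a$ records its domain, the items present at its ancestors, and the total preorder of these items by time. No item name occurs twice along a branch, so there are finitely many labels. A finite labeled subtree of $\mathbb N^{\leq h}$ \emph{encodes} $\eta$ if it is isomorphic to the labeled tree on an ancestor-closed set of tuples that includes the root and all tuples used in $\eta$.

Call a finite labeled tree \emph{valid} if it satisfies the following conditions, as every encoding does.
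\begin{enumerate}
\item The root has domain $\emptyset$, and the parent of a node with domain $K$ has domain $K^-$. Each label lists only items for its ancestors' domains. Deleting a non-root node's own items leaves its parent's items and preorder.
\item Each $\m{recv}(m)$ has a strictly earlier $\m{send}(m)$. For each $\m{send}(m)$ by $\rho$, a strictly earlier $\m{learn}(\rho,p)$ is present for every $\inn$ parameter $p$ of $m$, and for no $\out$ or $\nil$ parameter.
\item At a node with domain $\delta(p)$, the marker $\m{learn}(\rho,p)$ is present iff $\rho$ sends or receives a message carrying $p$ at or below that node. The marker is then no later than any such event and is tied with one of them.
\item No item is tied with two different events at or below its node. Here an event counts as tied with itself.
\end{enumerate}

\emph{Extensions.} Say that $T'$ \emph{continues} $T$ if it retains the nodes, domains, and items of $T$, and in each label of $T'$ these old items are ordered as in $T$ and strictly precede the new ones. If $T$ encodes $\eta$, then every extension of $\eta$ has an encoding that continues $T$, since $\mathbb N^{\leq h}$ has room for new children.

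Conversely, let $T$ encode $\eta$ and let $T'$ be a valid continuation. Name its new nodes by tuples, using fresh values. Keep the old times, and assign times to new items from the root downward. At each node, the items of proper ancestors already have times consistent with the label, by Condition~1. A new item tied with one of them receives its time. Every other class of tied new items receives an unused real, later than all of $\eta$, in the position the label prescribes. This is possible because the reals are dense and new items follow old ones.

Each new time is thus introduced by one class at one node, and every item with that time lies at or below the node and is tied with the class. By Condition~4, events have distinct times. By Condition~3, the markers record exactly when knowledge is acquired. By Condition~2, the events in time order form an enactment. So $T'$ encodes an extension of $\eta$. Taking $\eta$ empty shows that every valid tree encodes an enactment.

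\emph{Alignment.} Whether $m(a)$ belongs to a role's model can be read from the label of $a$. An instance of an expression is a union of a bounded number of nodes. By $(*)$, compatibility of two such unions is first-order definable from labels and ancestry. So is their equality, which means compatibility with equal domains. By induction, the instances of each expression are described by finitely many first-order formulas on sequences of nodes. For $\sqcap$, concatenate sequences and test compatibility. For $\sqcup$, collect the formulas of both operands. For $\ominus$, deny that a compatible instance exists. Alignment is therefore first-order definable, as are validity and continuation.

It follows that $F$ weakly supports the input iff every valid tree has a valid aligned continuation. For strong support, also require that no emission of a schema of $P$ is new. Both are weak monadic second-order sentences about $\mathbb N^{\leq h}$ with the prefix order. The map $(i_1,\dots,i_k)\mapsto 0^{i_1}1\cdots0^{i_k}1$ interprets this structure in the binary tree, so their truth is decidable.
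\end{proof}

\subsection{From Tilings to Commitments}

The lower bounds share three lemmas. The first is a standard description of grids.

\begin{lemma}\label{lem:grid}
$\Theta$ is periodic iff some finite nonempty set, with relations $\HH$ and $\VV$ and a predicate for each tile, satisfies:
\begin{itemize}
\item[(G1)] Every element has exactly one tile, an $\HH$-successor, and a $\VV$-successor. Tiles match horizontally along $\HH$ and vertically along $\VV$.
\item[(G2)] If $a\HH b$, $a\VV c$, and $b\VV d$, then $c\HH d$.
\end{itemize}
\end{lemma}

\begin{proof}
A tiled torus satisfies both. Conversely, choose successor functions $f$ for $\HH$ and $g$ for $\VV$, pick an element $a$, and put $a_{ij}=g^j(f^i(a))$. Then $a_{ij}\VV a_{i,j+1}$, and induction on $j$ using (G2) gives $a_{ij}\HH a_{i+1,j}$. By finiteness, $f^{2N}=f^N$ and $g^{2N}=g^N$ for some $N\geq1$. The tiles of the $a_{ij}$ with $N\leq i,j<2N$ tile a torus.
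\end{proof}

Next we express logical formulas in Cupid. Let $K_0,\dots,K_{s-1}$, with $s\geq2$, be keys of which any two intersect in the same set $D$. Let $S_k$ be an expression whose instances are $K_k$-tuples. In a model, each $D$-tuple defines a \emph{session}, whose \emph{elements of sort $k$} are the instances of $S_k$ that extend it. An \emph{assignment} chooses an element $z_k$ of each sort from one session. We identify it with the tuple $z_0\cup\dots\cup z_{s-1}$.

A \emph{formula} is built from atoms by $\neg$, $\wedge$, and $\exists z_k$, where quantifiers range over the session. There is one variable per sort, and it may be requantified. An atom is an expression, and it holds if one of its instances is compatible with the assignment. Thus a schema with key $K_k$ acts as a unary predicate of $z_k$.

Define
\[
\wrap X=\m{created}(M,C,X,X,X),\qquad X\ltimes Y=X\ominus\wrap{X\ominus\wrap Y}.
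\]
The wrapper satisfies $\sem{\wrap X}=\sem X$ and lets us apply exceptions to single events. If all instances of $X$ have the same domain, then $X\ltimes Y$ selects those that are compatible with an instance of $Y$.

\begin{lemma}\label{lem:logic}
From a formula $\varphi$ one can compute an expression $\widehat\varphi$ whose instances, in every model, are the assignments satisfying $\varphi$.
\end{lemma}

\begin{proof}
The instances of $U=S_0\sqcap\dots\sqcap S_{s-1}$ are all the assignments. Let $U_k$ be the same conjunction without $S_k$. Translate an atom $X$ to $U\ltimes X$, $\neg\psi$ to $U\ominus\wrap{\widehat\psi}$, $\psi\wedge\chi$ to $\widehat\psi\sqcap\widehat\chi$, and $\exists z_k\psi$ to $S_k\sqcap(U_k\ltimes\widehat\psi)$. The claim follows by induction.
\end{proof}

Our protocols obey the following conventions. Unless stated otherwise, a schema goes from $M$ to $C$ and has its key parameters adorned $\inn$. It has one non-key $\out$ parameter of its own, which bears the schema's name. Brackets list further parameters. Every schema with a $\nil$ parameter has a \emph{twin}, with the same $\inn$ and $\out$ parameters and no $\nil$ ones. No expression mentions a twin.

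Each construction gives a protocol $P_0$ of schemas from $M$ to $C$, including a schema $\m{elem}_1$ with key $K_1$. It also gives an expression $Q$ over $P_0$ with $\sem Q\subseteq\sem{\m{elem}_1}$. The input $I_n(P_0,Q)$ adds schemas $\m{pay}_1,\dots,\m{pay}_n$ from $C$ to $E$ and a schema \m{ship}, all with key $K_1$. Its commitment is
\[
c(M,\ C,\ Q,\ \m{pay}_1\sqcap\dots\sqcap\m{pay}_n,\ \m{ship}).
\]

In every protocol below, each parameter $p$ is $\out$ only in one schema and its twin, if any, and that schema has key $\delta(p)$. Its sender cannot bind $p$ twice at a tuple, so the protocol is safe. The $\inn$ dependencies are acyclic. For any key values, the missing parameters can therefore be bound in dependency order, using twins in place of schemas with $\nil$. So the protocol is live.

\begin{lemma}\label{lem:escrow}
Let $F_n=\{\m{fwd}(\m{pay}_i,M):1\leq i\leq n\}$. For the input $I_n(P_0,Q)$:
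\begin{itemize}
\item[(a)] Tosca outputs $F_n$, and $F_n$ strongly supports the input.
\item[(b)] With no forwarding schemas, an enactment is aligned if $Q$ is empty in the models of both $M$ and $C$.
\item[(c)] Suppose $C$'s model has some $o\in\sem Q$ and contains every $\m{pay}_i(o)$. With forwarding set $F$, the enactment can be aligned only if $F_n\subseteq F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Tosca aligns messages only toward $M$ and $C$. Both are party to every schema, except that $M$ is not party to the payments. Each payment is a conjunct of the detach condition. So the output is $F_n$. After all payments are forwarded and all messages delivered, the two models coincide.

(b) Neither role has a created, detached, violated, or expired instance. The debtor's model contains no payment, so it has no discharged instance either.

(c) The creditor infers that $o$ is detached. The debtor's model must then contain every $\m{pay}_i(o)$, which requires every schema in $F_n$.
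\end{proof}

\begin{definition}
Fix a notion of support and $n\geq1$. An \emph{$n$-gap} is a computable map from tile sets to inputs such that:
\begin{itemize}
\item each input has a safe and live protocol, three roles, and one commitment without time windows;
\item Tosca outputs a supporting set of exactly $n$ schemas;
\item either the empty set supports the input, or every supporting set contains all of Tosca's schemas;
\item it is undecidable which alternative holds.
\end{itemize}
\end{definition}

For inputs $I_n(P_0,Q)$, only the last two conditions remain to be checked.

\subsection{Nonhierarchical Keys}

\begin{theorem}\label{th:lower}
Let $\KK$ be any nonhierarchical key pattern, and allow $\nil$ parameters. For every $n\geq1$, there is an $n$-gap over $\KK$ for strong support, and one for weak support.
\end{theorem}

Choose $L\in\KK$ containing incomparable $K_0,K_1\in\KK$, and put $D=K_0\cap K_1$. Both constructions start with these schemas:
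\begin{itemize}
\item \m{open}, with key $D$ adorned $\out$, omitted if $D=\emptyset$;
\item $\m{elem}_k$ for $k=0,1$, with key $K_k$ and with $K_k\setminus D$ adorned $\out$;
\item \m{pair}, with key $L$ and with $L\setminus(K_0\cup K_1)$ adorned $\out$.
\end{itemize}
Put $S_k=\m{elem}_k$. Since $K_k\neq D$, the merchant can always create a fresh element of either sort in an open session. It can also create an $L$-tuple extending any two elements of opposite sorts in a session. A schema with key $L$ acts as a relation between the sorts: it relates two elements if it occurs on some tuple extending both.

\begin{proof}[Proof for strong support]
For $k\in\{0,1\}$, $t\in\Theta$, $\epsilon\in\{+,-\}$, and $j\in\mathbb Z_4$, add schemas $\m{tile}^k_t$ and $\m{mark}^k_{\epsilon,j}$ with key $K_k$, and the schema
\[
\m{step}^k_{\epsilon,j}[\inn\ \m{mark}^k_{\epsilon,j},\ \nil\ \m{mark}^{1-k}_{\epsilon,j+1}]
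\]
with key $L$. For $u$ of sort $k$ and $w$ of sort $1-k$, write $s_{\epsilon,j}(u,w)$ if $\m{step}^k_{\epsilon,j}$ relates them. Let $\tau_{\epsilon,j}(u)$ be the position in the enactment at which $\m{mark}^k_{\epsilon,j}(u)$ is emitted, or $\infty$ if it is not. A step must be emitted after the mark it requires and before the mark it forbids. Hence, in any role's model,
\begin{equation}\label{eq:order}
s_{\epsilon,j}(u,w)\ \Longrightarrow\ \tau_{\epsilon,j}(u)<\tau_{\epsilon,j+1}(w).
\end{equation}
For $u$ and $w$ of opposite sorts, define
\[
u\HH w\iff\bigwedge_\epsilon s_{\epsilon,1}(u,w),\qquad
u\VV w\iff\bigwedge_\epsilon\bigl(s_{\epsilon,0}(w,u)\wedge s_{\epsilon,2}(u,w)\bigr).
\]
Let $\varphi$ assert (G1) and, for all $u$ and $w$ of opposite sorts,
\begin{equation}\label{eq:total}
u\HH w\ \vee\ s_{+,3}(w,u)\ \vee\ s_{-,3}(w,u).
\end{equation}
These assertions need only one variable per sort. Put $Q=\m{elem}_1\ltimes\widehat\varphi$.

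\emph{Suppose $\Theta$ is not periodic.} If $Q$ had an instance in some role's model, a nonempty session would satisfy $\varphi$. By Lemma~\ref{lem:grid}, it would violate (G2), say with $a\HH b$, $a\VV c$, and $b\VV d$ but not $c\HH d$. The elements $c$ and $d$ have opposite sorts, so \eqref{eq:total} gives $s_{\epsilon,3}(d,c)$ for some $\epsilon$. By \eqref{eq:order},
\[
\tau_{\epsilon,0}(c)<\tau_{\epsilon,1}(a)<\tau_{\epsilon,2}(b)<\tau_{\epsilon,3}(d)<\tau_{\epsilon,0}(c),
\]
which is impossible. So $Q$ is always empty. By Lemma~\ref{lem:escrow}(b), every enactment without forwarding is already aligned.

\emph{Suppose $\Theta$ is periodic.} Take a tiled torus of even side, with right shift $f$ and upward shift $g$. In one session, $M$ creates an element of sort $i+j\bmod2$ for each cell $(i,j)$ and sends its tile. It creates an $L$-tuple for every pair of opposite sorts.

Fix an order of the cells. The merchant passes through them in this order for $\epsilon=+$, and in reverse for $\epsilon=-$. At cell $a$ it sends the marks $(\epsilon,0),(\epsilon,1),(\epsilon,2),(\epsilon,3)$, in this order, on the respective elements
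\[
ga,\qquad a,\qquad fa,\qquad gfa.
\]
Shifts are bijections, so each element receives each mark once.

A step witnessing $s_{\epsilon,j}(u,w)$ can be inserted just after mark $(\epsilon,j)$ on $u$ whenever mark $(\epsilon,j+1)$ on $w$ comes later. Insert the steps for $s_{\epsilon,0}(ga,a)$, $s_{\epsilon,1}(a,fa)$, and $s_{\epsilon,2}(fa,gfa)$, for all $a$ and $\epsilon$. Also insert every possible step with $j=3$. Then $\HH$ and $\VV$ are the graphs of $f$ and $g$, so (G1) holds.

To check \eqref{eq:total}, take $u$ and $w$ of opposite sorts with $w\neq fu$. Write $u=ga$ and $w=gfa'$. Since $f$ and $g$ commute, $a'\neq a$. In one of the two passes $a'$ precedes $a$. In that pass, mark $3$ on $w$ precedes mark $0$ on $u$, so the required step was inserted.

Deliver all messages, and let $C$ send all $n$ payments on an element $o$ of sort $1$. Then $o\in\sem Q$ for $C$. Forwarding cannot change $C$'s model of $P_0$. By Lemma~\ref{lem:escrow}(c), every strongly supporting set contains $F_n$.
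\end{proof}

This construction does not work for weak support, because the merchant could falsify $\varphi$ by creating one more element. We need a condition that no later action can falsify.

\begin{proof}[Proof for weak support]
Return to the three kinds of initial schemas and add:
\begin{itemize}
\item $\m{seal}_k$ with key $K_k$, for $k=0,1$;
\item a \emph{link} $r[\nil\ \m{seal}_0,\ \nil\ \m{seal}_1]$ with key $L$, for each $r\in\{\mu,e,h,v\}\cup\Theta$;
\item $\m{on}_X$ and $\m{off}_X[\inn\ \m{on}_X]$ with key $L$, for each \emph{switch} $X\in\{Z,W_1,W_2,W_3\}$.
\end{itemize}
The switch $Z$ belongs to sort $0$, and the $W_j$ belong to sort $1$. In formulas, a switch $X$ of sort $k$ stands for the unary atom $\m{elem}_k\ltimes(\m{on}_X\ominus\m{off}_X)$.

The merchant can give the switches arbitrary values on all existing elements without changing any link. It first sends $\m{off}_X$ for every outstanding $\m{on}_X$. For each element that should satisfy $X$, it then creates a fresh element of the other sort, pairs the two, and sends $\m{on}_X$. The fresh elements have no links.

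For a link $r$, let $[r]\psi$ hold at $z_k$ if $\forall z_{1-k}(r\to\psi)$, and let $\dia r=\neg[r]\neg$. For $a$ and $b$ of sort $0$, put $a\HH b$ if some element is $h$-linked to $a$ and $e$-linked to $b$. Define $\VV$ likewise from $v$ and $e$. Thus $[\HH]=[h][e]$ and $[\VV]=[v][e]$, with duals $\dia\HH$ and $\dia\VV$. An element of sort $0$ has tile $t$ if it satisfies $\dia t\top$. With these operators, (G1) at one element of sort $0$ is expressed by a formula $\gamma$.

Call the elements of sort $1$ \emph{hubs}. The \emph{members} of a hub are the elements $\mu$-linked to it. Let $\theta(z_1)$ be the conjunction of
\begin{align*}
\theta_1&=\dia\mu\top\wedge[\mu]\bigl(\gamma\wedge[\HH]\dia\mu\top\wedge[\VV]\dia\mu\top\bigr),\\
\theta_2&=\textstyle\bigwedge_{j=1}^3\Bigl(W_j\to[\mu]\bigl([\mu]W_j\wedge[\HH][\mu]W_j\wedge[\VV][\mu]W_j\bigr)\Bigr),\\
\theta_3&=[\mu]\bigl(\dia\HH\dia\VV Z\to[\VV]\dia\HH Z\bigr).
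\end{align*}
Put $Q=\m{elem}_1\ltimes\widehat\theta$.

\emph{Suppose $\Theta$ is periodic.} In one session, $M$ creates a hub $o$ and, for each cell $u$ of a tiled torus, elements $a_u$ of sort $0$ and $b_u$ of sort $1$. It links $a_u$ to $o$ by $\mu$, and to $b_u$ by $e$ and by the tile of $u$. It links $a_u$ to $b_{u+(1,0)}$ by $h$ and to $b_{u+(0,1)}$ by $v$. It then seals all these elements. All messages are delivered, and $C$ sends all $n$ payments on $o$.

No extension can add a link at a sealed element, whatever the forwarding set. So in $C$'s model, $\theta_1$ stays true at $o$. The only hub at which $\theta_2$ tests a switch is $o$ itself, so $\theta_2$ holds for all switch values. So does $\theta_3$, because $\HH$ and $\VV$ are commuting functions on the members. Hence $o\in\sem Q$ in every extension. By Lemma~\ref{lem:escrow}(c), every weakly supporting set contains $F_n$.

\emph{Suppose $\Theta$ is not periodic.} Take any enactment without forwarding and deliver all its messages. We find switch values that falsify $\theta$ at all hubs at once.

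Say that $o$ \emph{sees} $o'$ if some member of $o$, or some $\HH$- or $\VV$-successor of one, is a member of $o'$. For each hub that sees a different hub, draw an edge to one such hub. Every subgraph of the resulting undirected graph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore $3$-colorable. Let $W_1,W_2,W_3$ be the color classes. Then $\theta_2$ fails at every hub that sees a different hub.

It remains to treat hubs $o$ that satisfy $\theta_1$ and see only themselves. Their member sets $A_o$ are nonempty and pairwise disjoint. By $\theta_1$, every successor of a member of $o$ is a member of some hub, which must be $o$. Thus $A_o$ is closed under $\HH$ and $\VV$, and it satisfies (G1). By Lemma~\ref{lem:grid}, it contains $a,b,c,d$ with $a\HH b$, $a\VV c$, and $b\VV d$ but not $c\HH d$. Choose one such quadruple for each $o$, and let $Z$ consist of the chosen elements $d$.

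By disjointness, $Z\cap A_o=\{d\}$. So $a$ satisfies $\dia\HH\dia\VV Z$, while its $\VV$-successor $c$ has no $\HH$-successor in $Z$. Hence $\theta_3$ fails at $o$.

Let $M$ set the switches accordingly, and deliver all messages. Fresh hubs have no members and fail $\theta_1$. Now $Q$ is empty for both roles, and Lemma~\ref{lem:escrow}(b) gives alignment. So the empty set weakly supports the input.
\end{proof}

\subsection{Protocols Without Nil}

\begin{theorem}\label{th:three}
For every $n\geq1$ and either notion of support, there is an $n$-gap whose protocols use only $\inn$ and $\out$ adornments and three key parameters, with at most two per schema.
\end{theorem}

\begin{proof}
For $k\in\mathbb Z_3$, let $K_k=\{x_k\}$. Take schemas $\m{elem}_k$ (with $x_k$ adorned $\out$), $\m{retire}_k$, and $\m{tile}^k_t$ for $t\in\Theta$, all with key $K_k$. Take schemas $h_k$ and $v_k$ with key $\{x_k,x_{k+1}\}$. Put $S_k=\m{elem}_k\ominus\m{retire}_k$. There is a single session. Let $h_k$ and $v_k$ define $\HH$ and $\VV$ from sort $k$ to sort $k+1$. Condition (G2) says that, for each $k$, every assignment satisfies
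\[
\bigl(v_k\wedge\exists z_{k+1}(h_k\wedge v_{k+1})\bigr)\to h_{k+1}.
\]
So some closed formula $\varphi$ expresses (G1) and (G2).

Let $R=\m{elem}_1\ltimes(\m{elem}_0\ltimes\widehat\varphi)$. Then $\sem R=\sem{\m{elem}_1}$ if $\widehat\varphi$ has an instance, and $\sem R=\emptyset$ otherwise. If $\Theta$ is not periodic, $R$ is always empty, by Lemma~\ref{lem:grid}. If $\Theta$ is periodic, $M$ can give $\widehat\varphi$ an instance at any time. It retires all existing elements and builds a fresh torus whose side is divisible by three, giving cell $(i,j)$ the sort $i+j\bmod3$.

For strong support, take $Q=R$. If $\Theta$ is not periodic, the empty set suffices, by Lemma~\ref{lem:escrow}(b). Otherwise, build the torus, deliver it, and let $C$ send all payments on one element of sort $1$. Lemma~\ref{lem:escrow}(c) applies to every extension by forwards and receptions.

For weak support, take $Q=\m{elem}_1\ominus\wrap R$. If $\Theta$ is periodic, rebuilding the torus and delivering all messages empties $Q$ for both roles, so the empty set suffices. Otherwise, $Q$ always equals $\m{elem}_1$. Once $C$ has received $\m{elem}_1(o)$ and sent all payments on $o$, Lemma~\ref{lem:escrow}(c) applies to every extension.
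\end{proof}

\begin{corollary}\label{cor}
Fix a notion of support. Among inputs without time windows, take either those over a fixed nonhierarchical pattern, with $\nil$ allowed, or those without $\nil$ that have three key parameters. Suppose an algorithm returns a supporting set for every such input that has one. Then, for every $n\geq1$, there are infinitely many inputs on which Tosca produces $n$ forwarding schemas, the algorithm retains all $n$, and none is needed.
\end{corollary}

\begin{proof}
Run the algorithm on an $n$-gap and test whether its output contains $F_n$. The test succeeds whenever all of $F_n$ is needed. If it succeeded on only finitely many inputs that the empty set supports, then the test and a table of those exceptions would decide the gap.
\end{proof}

\section{Conclusions}

For commitments without time windows and protocols with all three adornments, minimum forwarding is computable over a key pattern exactly when the pattern is hierarchical. The criterion is syntactic, and it is the same for weak and strong support. Outside it, no correct synthesizer's output size can be bounded by any function of the optimum.

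Tosca \cite{Tosca} is the closest work. Like the alignment methods of Chopra and Singh \cite{CS15b}, it establishes that certain communications suffice. Clouseau \cite{SC20} later generated correct, safe, and live protocols from commitments. We know of no earlier result on the decidability of minimizing forwarding. Montali, Calvanese, and De Giacomo \cite{MCD14} decide temporal properties of first-order commitments when agents store a bounded amount of data. Theorem~\ref{th:upper} restricts keys instead and lets histories grow without bound.

Several ideas come from logic and databases. Hierarchical patterns are the counterpart of the hierarchical queries of Dalvi and Suciu \cite{DS07}. Theorem~\ref{th:three} adapts the familiar undecidability of three-variable logics \cite{Ma80}. Theorem~\ref{th:lower} cannot be obtained that way, because our queries over two key parameters lie in two-variable logic, which is decidable \cite{Mo75}. Its first proof is related to Otto's undecidability result for two variables with several orders \cite{O01}. Here queries cannot compare times, and the order comes from message causality. The formula $\theta_3$ follows the use of freely chosen predicates to test grid cells by Baader, Bienvenu, Lutz, and Wolter \cite{BBLW16}. The seals, switches, and hub coloring make that test work when both the enactment and its repair may send any message the protocol permits.

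Three questions remain open. We have not settled the case of two key parameters without $\nil$. Our lower bounds use nested exceptions, so simpler commitments may admit minimization over more patterns. Finally, Theorem~\ref{th:upper} does not cover deadlines, which let a commitment compare times on different branches of the key tree.

\end{document}
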